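# EXACT AUC CEILINGS FOR ADDITIVE SCORES ON XOR WITH IRRELEVANT FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every additive score has AUC $1/2$ on the XOR of two independent fair bits. This fails once a modality also carries irrelevant features, and we determine by how much. For independent nuisance variables with arbitrary laws, the supremum of additive AUC is $\frac12+\frac14\mathbb E\max(L_1,L_2)$. Here $L_i$ is the mass preceding the observed nuisance state when states are listed by decreasing probability. We extend the formula to every label law that depends symmetrically on the two bits alone. For two independent modalities, additive AUC is at most $2/3$ on every pure interaction of product form, and this constant is best possible. For $k$ independent modalities and a label independent of every $k-1$ of them, the largest advantage of a fully additive score is $2^{-k}$ up to polynomial factors. Both upper bounds hold at any prevalence. The results calibrate empirical multimodally-additive projection (EMAP). On one existing XOR control, the additive ceiling is $333/512$, and two perfect predictors can have a projected gap of 30.08 AUC percentage points.

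## 1 INTRODUCTION

Additive predictors provide the standard point of comparison for cross-modal interaction. EMAP replaces a fitted predictor by an additive one and measures the remaining performance (Hessel & Lee, 2020). Anonymous (2027) applies this operation to both a fusion head and its baseline. That study calibrates the comparison on XOR, where neither modality alone carries information about the label.

One of its measurements calls for an explanation. A strictly additive network reaches AUC $0.5315\pm0.0027$ on XOR. These are exact population AUCs, so test noise cannot account for the excess over $1/2$. On the two signal bits alone, no additive score has any excess. The control, however, gives each modality three further bits that are independent of the signal and the label. We therefore ask how well an additive score can rank an interaction by using irrelevant features.

We answer this question exactly for two independent fair signal bits, arbitrary independent nuisance laws and any label law symmetric in the bits. This covers all three trained synthetic mechanisms of that study. The same argument gives a sharp ceiling of $2/3$ over pure product interactions between independent modalities. A separate argument gives the exponential rate for a pure interaction among all of $k$ independent modalities.

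## 2 RELATED WORK

**Additive projection.** Hessel & Lee (2020) note that additive models cannot fit XOR perfectly and measure their AUC on random Boolean functions. Anonymous (2027) defines the paired contrasts used below and analyses their estimation. Neither determines the largest AUC available to an additive score.

**Ranks and thresholds.** Rank transformation is known to alter interactions in factorial designs and sensitivity analysis (Thompson, 1991; Saltelli & Sobol', 1995). Our two-bit result gives the exact maximum of the interaction that ranking can create. Thresholds of additive scores have $\delta$-noise sensitivity $O(\sqrt\delta)$ under any product law (Blais et al., 2010). This yields polynomial bounds on their correlation with high-order interactions. Bounding each threshold separately cannot give an exponential rate, since majority has correlation of order $k^{-1/2}$ with parity for odd $k$.

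**Comparisons of random sums.** The closest mathematical precedent is Bellec & Fritz (2024). They prove $\sup\Pr(2A<B+C)=2/3$ for independent, identically distributed variables, using exchangeability and geometrically spaced dice. Our extremal scores use the same spacing, and their value for $n$-sided dice reappears in (4). Our problem has four unrelated laws, and we prove optimality separately for every nuisance distribution. Zaytsev & Bellec (2026) solve further problems for identically distributed variables using conditional squares. Proposition 1 uses an elementary inequality of that kind.

## 3 ADDITIVE AUC CEILINGS

### 3.1 Scores and conventions

Let $Y\in\{0,1\}$ have prevalence $\pi\in(0,1)$. Write $S(f)$ for population AUC, with half credit for ties. A score on two blocks is *additive* if $s(u,v)=g(u)+h(v)$ for measurable real functions $g,h$. The *ceiling* of a task is the supremum of $S(s)$ over these scores. The infimum is one minus the ceiling.

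For a product reference law $Q$, EMAP is

$$P_Qf(u,v)=\mathbb E_Qf(u,V)+\mathbb E_Qf(U,v)-\mathbb E_Qf.$$

For a head $f_h$ and baseline $f_c$, the original gap is $G=S(f_h)-S(f_c)$. The projected gap is $G_p=S(P_Qf_h)-S(P_Qf_c)$, and excess projection sensitivity is $E_p=G-G_p$. Every projection is additive, so the ceiling applies under every reference.

### 3.2 Two signal bits

Let $U=(a,N_1)$ and $V=(b,N_2)$. The signs $a,b$ are uniform on $\{-1,1\}$, the nuisance variables take values in standard Borel spaces, and all four are independent. Assume

$$\Pr(Y=1\mid U,V)=\pi+\theta_1(a+b)+\theta_2ab. \tag{1}$$

Every label law that depends symmetrically on $(a,b)$ alone has this form. We call $Y=\mathbf 1\{ab=1\}$ the XOR task.

List the atom masses of a nuisance variable as $m_1\ge m_2\ge\cdots$, with partial sums $c_j$ and $c_0=0$. Its *profile* is the nondecreasing function on $(0,1)$ given by

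$$\ell(x)=c_{j-1}\quad\text{for }c_{j-1}<x\le c_j,\qquad \ell(x)=x\quad\text{elsewhere}.$$

Let $L_1,L_2$ be independent, with the two profiles as their quantile functions, and set

$$\Lambda=\mathbb E\max(L_1,L_2)=\int_0^1\!\!\int_0^1\max\{\ell_1(x),\ell_2(y)\}\,dx\,dy. \tag{2}$$

Our main result, Proposition 3, is

$$\boxed{\ \sup_{s\text{ additive}}S(s)=\frac12+\frac{3|\theta_1|+(|\theta_2|-|\theta_1|)_+\,\Lambda}{8\pi(1-\pi)}\ } \tag{3}$$

Constant nuisance variables give $\Lambda=0$, and two atomless ones give $\Lambda=2/3$. Nonconstant nuisance therefore helps exactly when the interaction coefficient exceeds the main-effect coefficient in absolute value.

The XOR ceiling is $\frac12+\frac\Lambda4$. With $n$ equiprobable nuisance states in each block,

$$\Lambda=\frac23-\frac1{2n}-\frac1{6n^2},\qquad \max_sS(s)=\frac23-\frac1{8n}-\frac1{24n^2}. \tag{4}$$

For example, take $n=2$ and let each branch output zero when its sign is positive. Otherwise let $g$ output $-1$ or $-9$, and let $h$ output $-3$ or $-27$, according to the nuisance state. The positive examples score $0,0,0,0,-4,-12,-28,-36$. The negative examples score $-1,-3,-9,-27$, each twice. The classes have equal mean scores, yet 38 of the 64 pairs are correctly ordered. This attains (4).

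### 3.3 Pure interactions

Now let $U,V$ be arbitrary independent blocks. A *pure product interaction* has

$$\Pr(Y=1\mid U,V)=\pi+\xi(U)\zeta(V),\qquad \mathbb E\xi(U)=\mathbb E\zeta(V)=0. \tag{5}$$

This includes XOR with each bit observed through its own arbitrary noisy channel. Proposition 4 shows that every additive score satisfies

$$\tfrac13\le S(s)\le\tfrac23. \tag{6}$$

XOR with atomless nuisance shows that these constants cannot be improved over the class.

Next take $k\ge2$ independent blocks and a label independent of every set of $k-1$ blocks. Let $\mathcal A_k$ be the supremum of $|S(s)-1/2|$ over all such tasks and all fully additive scores $s=\sum_is_i(x_i)$. The prevalence is unrestricted. Proposition 6 gives absolute constants $c,C>0$ with

$$c\,k^{-1/2}\,2^{-k}\le\mathcal A_k\le C\,k^2(\log k)\,2^{-k}. \tag{7}$$

## 4 RESULTS FOR PROJECTION DIAGNOSTICS

### 4.1 Mechanism controls

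The synthetic controls of Anonymous (2027) have eight equiprobable nuisance states per block, so $\Lambda=77/128$. Table 1 evaluates (3). The fitted additive models exceed the no-nuisance ceiling on both interaction tasks, while remaining well below the true ceiling.

Table 1: Additive AUC in percentage points, with $\sigma$ the logistic function. Fitted values are the best of three seeds in Table 51 of Anonymous (2027).

| $\Pr(Y=1\mid a,b)$ | Ceiling, no nuisance | Fitted | Ceiling, eight states | Ceiling, atomless |
|---|---|---|---|---|
| $\sigma(2a+2b)$ | 86.151 | 86.151 | 86.151 | 86.151 |
| $\mathbf 1\{ab=1\}$ | 50.000 | 53.442 | 65.039 | 66.667 |
| $\sigma(1.25a+1.25b+2.5ab)$ | 69.101 | 69.336 | 75.687 | 76.400 |

### 4.2 Projected gaps between perfect predictors

On the XOR task of Section 3.2, equation (3) gives $|G_p|\le\Lambda/2$ for all predictors and references. Under the population reference, this bound is sharp even among perfect predictors.

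To see this, choose a bounded additive score $s$ near the ceiling and set $f_h=ab+\varepsilon s$ and $f_c=ab-\varepsilon s$. Both have AUC one for small $\varepsilon>0$, and their projections are $\pm\varepsilon s$. Thus $G=0$ and $G_p=-E_p=2S(s)-1$. With eight nuisance states, the maximum is $77/256$, or 30.08 percentage points. The two predictors can be uniformly as close as desired.

### 4.3 Grouped blocks

Grouping creates nuisance even when every input is relevant. Consider the parity of $k$ independent fair bits. A group of $j$ bits is equivalent to its own parity together with $2^{j-1}$ equiprobable nuisance states. Equation (3) therefore gives the exact ceiling for every bipartition.

A one-versus-rest cut has ceiling $5/8-2^{-k-1}$. An even split has ceiling (4) with $n=2^{k/2-1}$, which tends to $2/3$. By (7), the fully additive ceiling tends to $1/2$ exponentially.

## 5 DISCUSSION

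First, projected AUC above chance does not establish that either modality is informative alone. Second, irrelevant features change the possible range of the diagnostic while leaving the Bayes predictor unchanged. Third, the ceilings are extremal values. Our constructions use widely separated score magnitudes, and we make no claim that training finds them.

Section C shows that (6) can fail without additivity or without the product form. It also gives dependent, individually uninformative blocks with additive AUC near one. We leave open the ceiling for balanced interactions of general form, the exact formula for asymmetric two-bit laws, and the polynomial factor in (7).

## 6 CONCLUSION

For symmetric two-bit tasks with independent nuisance, one functional of the nuisance laws determines the best additive AUC. On XOR, this ceiling ranges from $1/2$ to $2/3$. Projection diagnostics on such controls can be compared with an exact value.

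## REFERENCES

Anonymous. Baseline-relative projection diagnostics for multimodal prediction. Under review at ICLR, 2027.

Pierre C. Bellec and Tobias Fritz. On maximizing the probability of a linear inequality between iid random variables. arXiv:2412.15179, 2024.

Eric Blais, Ryan O'Donnell, and Karl Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294, 2010.

Jack Hessel and Lillian Lee. Does my multimodal model learn cross-modal interactions? It's harder to tell than you might think! In *EMNLP*, pp. 861–877, 2020.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

Saburo Muroga, Iwao Toda, and Satoru Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271(5):376–418, 1961.

Andrea Saltelli and Ilya M. Sobol'. About the use of rank transformation in sensitivity analysis of model output. *Reliability Engineering & System Safety*, 50(3):225–239, 1995.

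G. L. Thompson. A note on the rank transform for interactions. *Biometrika*, 78(3):697–701, 1991.

Anton Zaytsev and Pierre C. Bellec. Flag algebras and the exact largest probability of a linear inequality between iid random variables. arXiv:2611.29223, 2026.

## A TWO-BLOCK CEILINGS

Primes denote independent copies, and $\operatorname{sgn}0=0$. We write $[Z]$ for the law of $Z$, $\check\mu$ for the reflection of a measure, and $\bar q=1-q$ for a probability $q$.

The centred rank of a score is $\rho(x)=\mathbb E\operatorname{sgn}(s(x)-s(X'))$, where $X$ is the full input. Antisymmetry gives $\mathbb E\rho=0$ and $\mathbb E[\rho\mid Y=1]=\bar\pi(2S(s)-1)$. Hence

$$S(s)-\frac12=\frac{\mathbb E[\rho\mid Y=1]}{2\bar\pi}=\frac{\mathbb E[(Y-\pi)\rho]}{2\pi\bar\pi}. \tag{8}$$

For a real random variable $Z$, define

$$\alpha_Z(t)=\max\{\Pr(0<Z\le t),\ \Pr(0<-Z\le t)\}.$$

This function is nondecreasing and right-continuous, and it vanishes for $t\le0$.

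**Proposition 1 (Spread within a bit value).** *Let $A_+,A_-$ be independent real variables and $Z=A_+-A_-$. With $\ell(x)=x$, both signs and every $t>0$ satisfy*

$$\Pr(|A_\pm-A_\pm'|>t)\le2\int_{\alpha_Z(t)}^1\ell(x)\,dx. \tag{9}$$

*If each $A_\pm$ is distributed as a function of a nuisance variable $N$, then (9) also holds with the profile of $N$.*

*Proof.* Put $\psi(c)=2\int_c^1\ell$. This function is concave because $\ell$ is nondecreasing. Let $A$ be either $A_+$ or $A_-$. We first show that

$$\Pr(A\in I)=c\text{ for an interval $I$ of length }t\quad\Longrightarrow\quad\Pr(|A-A'|>t)\le\psi(c). \tag{10}$$

For $\ell(x)=x$, we have $\psi(c)=1-c^2$, and (10) is immediate.

For a nuisance profile, let $B$ be the set of states mapped into $I$, and let $\Sigma_B$ be the sum of the squared atom masses in $B$. The event $|A-A'|>t$ requires $N\ne N'$ and excludes $N,N'\in B$. Its probability is therefore at most

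$$\Pr(N\ne N')-(c^2-\Sigma_B)=2\int_0^1\ell-(c^2-\Sigma_B).$$

It suffices to prove $\Sigma_B\le c^2-2\int_0^c\ell$. If $c\ge\sum_jm_j$, the right side equals $\sum_jm_j^2$, and the inequality holds. Otherwise write $c=c_{j-1}+\delta$ with $0\le\delta<m_j$. The right side is then $m_1^2+\cdots+m_{j-1}^2+\delta^2$. The $i$ largest atoms in $B$ have total mass at most $\min(c_i,c)$. Thus their masses are weakly majorised by $(m_1,\ldots,m_{j-1},\delta,0,\ldots)$. Weak majorisation of nonnegative sequences orders their sums of squares, which proves (10).

Given $A_-$, the event $0<Z\le t$ places $A_+$ in an interval of length $t$. Apply (10), average over $A_-$ and use Jensen's inequality. This gives

$$\Pr(|A_+-A_+'|>t)\le\psi\big(\Pr(0<Z\le t)\big).$$

The same argument applies to $-Z$, and with $A_+,A_-$ exchanged. □

**Proposition 2 (Competition between the blocks).** *Let $Z,W,D_\pm,E_\pm$ be independent real variables, with $D_\pm,E_\pm$ symmetric. Let $\ell_1,\ell_2\ge0$ be integrable on $(0,1)$. Suppose that, for all $t>0$,*

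$$\Pr(|D_\pm|>t)\le2\int_{\alpha_Z(t)}^1\ell_1,\qquad\Pr(|E_\pm|>t)\le2\int_{\alpha_W(t)}^1\ell_2.$$

*Define*

$$\begin{aligned}\Delta_1&=\mathbb E\operatorname{sgn}(W+D_+)-\mathbb E\operatorname{sgn}(W+D_-),\\ \Delta_2&=\mathbb E\operatorname{sgn}(Z+E_+)-\mathbb E\operatorname{sgn}(Z+E_-).\end{aligned}$$

*Then*

$$|\Delta_1|+|\Delta_2|\le2\int_0^1\!\!\int_0^1\max\{\ell_1(x),\ell_2(y)\}\,dx\,dy.$$

*Proof.* For $t,t'\in[0,\infty]$, let $\chi(t,t')=\mathbf 1\{t<t'\}+\frac12\mathbf 1\{t=t'\}$. Then $\chi(t,t')+\chi(t',t)=1$. For $x\in(0,1)$, put

$$z(x)=\inf\{t>0:\alpha_Z(t)\ge x\}\in(0,\infty].$$

For finite $t$, we have $z(x)\le t$ exactly when $x\le\alpha_Z(t)$. Define $w(y)$ from $\alpha_W$ in the same way.

For symmetric $D$ and real $v$, symmetry gives $\mathbb E\operatorname{sgn}(v+D)=\operatorname{sgn}(v)\,\mathbb E\chi(|D|,|v|)$. Let $d_\pm$ be the quantile functions of $|D_\pm|$, and let $d=\max(d_+,d_-)$. Then

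$$\Delta_1=\int_0^1\mathbb E\big[\operatorname{sgn}(W)\,K_u(|W|)\big]\,du,\qquad K_u(t)=\chi(d_+(u),t)-\chi(d_-(u),t).$$

For fixed $u$, the function $K_u$ never changes sign, and $|K_u(t)|\le\chi(t,d(u))$. The contributions from $W>0$ and $W<0$ therefore have opposite signs. Consequently,

$$\begin{aligned}\big|\mathbb E[\operatorname{sgn}(W)K_u(|W|)]\big|&\le\max_\pm\mathbb E\big[\mathbf 1\{\pm W>0\}\,\chi(|W|,d(u))\big]\\&\le\tfrac12\{\alpha_W(d(u)-)+\alpha_W(d(u))\}=\int_0^1\chi(w(y),d(u))\,dy.\end{aligned} \tag{11}$$

For $0<t<\infty$, the hypothesis gives

$$\int_0^1\mathbf 1\{d(u)>t\}\,du=\max_\pm\Pr(|D_\pm|>t)\le2\int_0^1\ell_1(x)\mathbf 1\{z(x)>t\}\,dx.$$

Taking left limits in $t$ gives the same inequality with both strict comparisons replaced by weak ones. Averaging the two versions yields

$$\int_0^1\chi(t,d(u))\,du\le2\int_0^1\ell_1(x)\chi(t,z(x))\,dx. \tag{12}$$

This also holds at $t=\infty$, where the left side is zero. Integrate (11) over $u$ and apply (12) at $t=w(y)$. Together with the same argument for $\Delta_2$, this gives

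$$|\Delta_1|+|\Delta_2|\le2\iint\big[\ell_1(x)\chi(w(y),z(x))+\ell_2(y)\chi(z(x),w(y))\big]\,dx\,dy.$$

The two $\chi$ weights sum to one, so the integrand is at most $\max\{\ell_1(x),\ell_2(y)\}$. □

**The rank interaction.** We now connect these bounds to $s=g(U)+h(V)$. Let $(a,U)$ and $(b,V)$ be independent, where $a,b$ are signs. Assume that $q=\Pr(a=1)$ and $r=\Pr(b=1)$ lie in $[1/2,1)$. Let $A_\pm$ have the law of $g(U)$ given $a=\pm1$, and let $B_\pm$ have the law of $h(V)$ given $b=\pm1$. Take these four variables independent and put $Z=A_+-A_-$ and $W=B_+-B_-$.

The law of $g(U)-g(U')$, weighted by $\mathbf 1\{a=1\}-q$, is $q\bar q$ times

$$q[A_+-A_+']-\bar q[A_--A_-']+\bar q[Z]-q[-Z]=q\big([D_+]-[D_-]\big)+\tfrac12\big([Z]-[-Z]\big),$$

where the symmetric probability laws $[D_\pm]$ are

$$[D_+]=[A_+-A_+'],\qquad[D_-]=\frac{\bar q}q[A_--A_-']+\frac{2q-1}{2q}\big([Z]+[-Z]\big). \tag{13}$$

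Define $E_\pm$ similarly from $B_\pm$ and $r$. Each weighted law is now split into an even and an odd part. We convolve them and integrate the odd function $\operatorname{sgn}$. Only the two even–odd terms remain, giving

$$\mathbb E\big[(\mathbf 1\{a=1\}-q)(\mathbf 1\{b=1\}-r)\rho\big]=q\bar q\,r\bar r\,(q\Delta_1+r\Delta_2). \tag{14}$$

For fair signs, this reads $\mathbb E[ab\rho]=(\Delta_1+\Delta_2)/8$.

**Proposition 3 (Exact ceiling).** *In the model of Section 3.2, the ceiling equals (3). It is approached by bounded scores, and it is attained when both nuisance laws have finite support.*

*Proof.* Reversing both signs negates $\theta_1$. Exchanging the classes negates both coefficients. These operations preserve the ceiling and $\pi\bar\pi$, so assume $\theta_1,\theta_2\ge0$.

For fair signs, (13) gives $[D_\pm]=[A_\pm-A_\pm']$. Propositions 1 and 2 therefore imply

$$|\mathbb E[ab\rho]|\le\Lambda/4. \tag{15}$$

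The mean of $\rho$ on a cell of $(a,b)$ lies in $[-3/4,3/4]$, since comparisons within that cell cancel. Also $a+b+ab=4\cdot\mathbf 1\{a=b=1\}-1$ and $a+b-ab=1-4\cdot\mathbf 1\{a=b=-1\}$. Thus

$$\mathbb E[(a+b\pm ab)\rho]\le3/4. \tag{16}$$

If $\theta_2\le\theta_1$, then $\theta_1(a+b)+\theta_2ab$ is a nonnegative combination of $a+b\pm ab$ with total weight $\theta_1$. Equations (8) and (16) give the upper bound in (3). The score $a+b$ attains both inequalities in (16).

If $\theta_2>\theta_1$, write

$$\theta_1(a+b)+\theta_2ab=\theta_1(a+b+ab)+(\theta_2-\theta_1)ab.$$

Equations (8), (15) and (16) again give the upper bound. It remains to approach equality in both terms with one score.

Realise $L_i$ as a function of $N_i$. Map its $j$th atom to $c_{j-1}$, and map its atomless part to Lebesgue measure on the remaining interval $(\sum_jm_j,1)$. Then $\Pr(L_i'<L_i\mid L_i)=L_i$. For $T>0$, set

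$$s_T=-\mathbf 1\{a=-1\}\,e^{TL_1}-2\cdot\mathbf 1\{b=-1\}\,e^{TL_2}.$$

The cell $a=b=1$ scores strictly above the others, so $\mathbb E[(a+b+ab)\rho]=3/4$. Here $D_+=E_+=0$ and $Z,W>0$. Hence $\Delta_1=\mathbb E\chi(W,|D_-|)$ and $\Delta_2=\mathbb E\chi(Z,|E_-|)$. As $T\to\infty$, bounded convergence gives

$$\begin{aligned}\Delta_1&\to\Pr\big(L_1\ne L_1',\ \max(L_1,L_1')>L_2\big)=2\,\mathbb E[L_1\mathbf 1\{L_1>L_2\}],\\ \Delta_2&\to\Pr\big(L_2\ne L_2',\ \max(L_2,L_2')\ge L_1\big)=2\,\mathbb E[L_2\mathbf 1\{L_2\ge L_1\}].\end{aligned}$$

The limits sum to $2\Lambda$, so $\mathbb E[ab\rho]\to\Lambda/4$. With finite supports, all comparisons stabilise at a finite $T$. □

**Proposition 4 (Pure product interactions).** *If $U,V$ are independent and (5) holds, then $|S(s)-1/2|\le1/6$ for every additive score. The constant is best possible over this class.*

*Proof.* If $\xi$ or $\zeta$ vanishes almost surely, use (8). Otherwise independence and $|\xi\zeta|\le1$ make both essentially bounded. Affine rescaling gives

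$$\xi(U)\zeta(V)=\theta\,(x(U)-q)(y(V)-r),$$

where $x,y$ have essential infimum zero, essential supremum one and means $q,r\in(0,1)$. Replacing $x$ by $1-x$, replacing $y$ by $1-y$ and exchanging blocks as needed, assume $q\ge r\ge1/2$. Exchanging classes if needed, assume $\theta>0$.

The label probability lies in $[0,1]$. Letting $(x,y)$ approach $(0,0)$ and $(0,1)$ shows that $\bar\pi\ge\theta qr$ and $\pi\ge\theta q\bar r$. Either $\pi\ge\bar r$ or $\bar\pi\ge r$. In both cases,

$$\pi\bar\pi\ge\theta q\,r\bar r. \tag{17}$$

Using independent randomisation, draw signs with $\Pr(a=1\mid U)=x(U)$ and $\Pr(b=1\mid V)=y(V)$. Then $\mathbb E[(Y-\pi)\rho]$ is $\theta$ times (14). We have

$$\Pr(|Z|>t)\le1-\alpha_Z(t)\le1-\alpha_Z(t)^2.$$

Together with Proposition 1, this verifies the hypothesis of Proposition 2 for both laws in (13), with $\ell_1$ the identity. The same holds for $E_\pm$. Hence $|\Delta_1|+|\Delta_2|\le4/3$. Equations (8), (14) and (17) give

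$$\Big|S(s)-\frac12\Big|\le\frac{\theta q\bar q\,r\bar r\cdot\frac43q}{2\theta q\,r\bar r}=\frac23q\bar q\le\frac16.$$

Sharpness follows from Proposition 3 for XOR with atomless nuisance. □

## B MANY BLOCKS

Throughout this section, $C$ denotes an absolute constant whose value may change.

**Proposition 5 (A Fourier representation of the sign).** *Given $n\ge2$ real numbers, let $\mathcal P$ contain their integer combinations with coefficients in $[-4,4]$. There is a complex measure $\lambda$ of total variation at most $Cn\log n$ such that $\operatorname{sgn}x=\int e^{\mathrm itx}d\lambda(t)$ for all $x\in\mathcal P$.*

*Proof.* Let $\mathcal N=\{\lfloor\log_2|x|\rfloor:0\ne x\in\mathcal P\}$. Choose one element of $\mathcal P$ at every second member of $\mathcal N$, obtaining $m\ge|\mathcal N|/2$ elements. Each is more than twice the preceding one in absolute value, so their $2^m$ subset sums are distinct. These sums have coefficients in $[-4m,4m]$. Thus $2^m\le(8m+1)^n$, which gives $|\mathcal N|\le Cn\log n$.

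Let $\omega$ be the odd, continuous, piecewise linear function whose restriction to $[0,\infty)$ is the hat on $[1/2,2]$ with peak $\omega(1)=1$. Its Fourier transform is integrable. Hence every dilate of $\omega$ is the Fourier integral of a measure with the same finite total variation. The sum of $\omega(2^{-j}x)$ over $j\in\mathcal N\cup(\mathcal N+1)$ equals $\operatorname{sgn}x$ on $\mathcal P$. □

The count $n\log n$ parallels the classical bit bound for threshold weights (Muroga et al., 1961).

**Proposition 6 (Pure interactions among $k$ blocks).** *The quantity $\mathcal A_k$ of Section 3.3 satisfies (7) for every $k\ge2$.*

*Proof.* **Reduction to $k-1$ blocks.** Exchanging classes, assume $\pi\le1/2$. Let $\mu_i=[s_i(X_i)]$ and define $\gamma_{i,x}=(\delta_{s_i(x)}-\mu_i)*\check\mu_i$. The highest ANOVA component of $\rho$ is

$$\rho_{\rm top}(x)=\int\operatorname{sgn}\,d(\gamma_{1,x_1}*\cdots*\gamma_{k,x_k}).$$

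Every other component has mean zero and is independent of $Y$. Equation (8) therefore gives $|S(s)-1/2|\le\mathbb E[|\rho_{\rm top}|\mid Y=1]$. Put $d=k-1$ and

$$\Gamma(x_1,\ldots,x_d)=\sup_\tau\Big|\int\operatorname{sgn}(v-\tau)\,d(\gamma_{1,x_1}*\cdots*\gamma_{d,x_d})(v)\Big|. \tag{18}$$

The integral is the average of its one-sided limits in $\tau$, so rational $\tau$ suffice and $\Gamma$ is measurable. Since $\gamma_{k,x_k}$ has total variation at most two, $|\rho_{\rm top}|\le2\Gamma$. The first $d$ blocks are jointly independent of $Y$. Hence

$$|S(s)-1/2|\le2\,\mathbb E\Gamma. \tag{19}$$

**A one-block estimate.** Let $M=4d$, and let $(l,m)$ be a uniform ordered pair of distinct elements of $\{1,\ldots,M\}$. For a function $F$ of this pair, define

$$(\mathsf AF)(j)=\mathbb E[F\mid l=j]-\mathbb E[F\mid l\ne j,\ m\ne j].$$

Put $F_1(j)=\mathbb E[F\mid l=j]-\mathbb EF$ and $F_2(j)=\mathbb E[F\mid m=j]-\mathbb EF$. The events $l=j$ and $m=j$ are disjoint and each has probability $1/M$. It follows that $\mathsf AF=F_1+(F_1+F_2)/(M-2)$.

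Suppose $F(l,m)=z_l\overline{z_m}$ for unit complex numbers $z_j$ with average $\phi$. Then $F_1(j)=\frac M{M-1}\overline\phi\,(z_j-\phi)$ and $F_2=\overline{F_1}$. With $\kappa=M^2/((M-1)(M-2))$, Cauchy–Schwarz gives

$$\frac1M\sum_j|\mathsf AF(j)|\le\kappa|\phi|\sqrt{1-|\phi|^2}\le\frac\kappa2. \tag{20}$$

Bernoulli's inequality gives $\kappa^d\le(1-3/M)^{-d}\le4$.

**Reduction to finite samples.** Draw $M$ independent copies $X_{i,1},\ldots,X_{i,M}$ of each block $i\le d$, independently across blocks. As a function of $d$ ordered pairs of distinct indices, set

$$D=\sum_{i\le d}\big(s_i(X_{i,l_i})-s_i(X_{i,m_i})\big).$$

Fix $j\in\{1,\ldots,M\}^d$ and condition on $x_i=X_{i,j_i}$ for $i\le d$. In block $i$, the first term of $\mathsf A$ uses $x_i$ and one fresh copy, while the second uses two fresh copies. Their expected signed law is $\gamma_{i,x_i}$. The conditional expectation of $\mathsf A^{\otimes d}[\operatorname{sgn}(D-\tau)](j)$ is therefore the integral in (18). Jensen's inequality yields

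$$\mathbb E\Gamma\le\mathbb E\,M^{-d}\sum_j\sup_\tau\big|\mathsf A^{\otimes d}[\operatorname{sgn}(D-\tau)](j)\big|. \tag{21}$$

Now fix all samples and apply Proposition 5 to their $dM$ scores. If $\tau\notin[\min D,\max D]$, the sign is constant and $\mathsf A^{\otimes d}$ annihilates it. Otherwise $\operatorname{sgn}(D-\tau)=\operatorname{sgn}(2D-y)$, where $y$ is a sum of two equal or adjacent values of $D$. Every value of $2D-y$ lies in $\mathcal P$. The supremum in (21) is thus at most

$$\int\big|\mathsf A^{\otimes d}[e^{2\mathrm itD}](j)\big|\,d|\lambda|(t).$$

The exponential factorises over blocks into functions covered by (20). Averaging over $j$ gives

$$\mathbb E\Gamma\le C\,dM\log(dM)\,(\kappa/2)^d\le Ck^2(\log k)\,2^{-k}.$$

With (19), this proves the upper bound.

**Lower bound.** Let $a_1,\ldots,a_k$ be independent fair signs, $H=\prod_ia_i$ and $Y=\mathbf 1\{H=1\}$. By (8), $S(s)-1/2=\mathbb E[H\operatorname{sgn}(s(X)-s(X'))]$.

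For odd $k$, take $s=\sum_ia_i$ and condition on the set $\{i:a_i=a_i'\}$. Whenever this set is nonempty, the conditional expectation vanishes. Therefore

$$\Big|S(s)-\frac12\Big|=2^{-k}\Big|\mathbb E\Big[H\operatorname{sgn}\sum_ia_i\Big]\Big|=2^{-k}\cdot2^{-(k-1)}\binom{k-1}{(k-1)/2}.$$

For the last equality, average over $a_k$. Only outcomes with $\sum_{i<k}a_i=0$ remain, and $\prod_{i<k}a_i$ is constant on them. Stirling's formula gives the required order.

For even $k$, use this score on the first $k-1$ blocks. Give the last block an independent nuisance $N$, uniform on $\{1,2\}$, and set $s_k=2kN\,\mathbf 1\{a_k=-1\}$. If $s_k\ne s_k'$, the last block determines the comparison, and averaging over $a_1$ gives zero. Also $\mathbb E[a_k\mathbf 1\{s_k=s_k'\}]=1/4-1/8$. The advantage is therefore one eighth of that for $k-1$ blocks. □

The use of distinct sample indices is the U-statistic device of Hoeffding (1948). Bellec & Fritz (2024) use a related passage to sampling without replacement, which they credit to Lacker.

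## C CHECKS ON THE ASSUMPTIONS

**Monotone fusion.** Let $U,V$ be independent and uniform. Give $U$ four ordered states with signs $(+,-,-,+)$ and $V$ two ordered states with signs $(+,-)$. The score table with rows $(1,1,1,3)$ and $(2,4,4,4)$ is nondecreasing in both blocks. On XOR, the positives score $1,3,4,4$ and the negatives score $1,1,2,4$. Its AUC is $11/16>2/3$, so monotonicity cannot replace additivity in (6).

**Interactions without product form.** Let $U,V$ be independent and uniform on $(0,9)$, and index the unit cells by $\{1,\ldots,9\}^2$. Label the three diagonal $3\times3$ blocks positive. Remove the cells $(3,3),(7,7),(4,6),(6,4)$ and add $(3,4),(4,3),(6,7),(7,6)$. Every row and column has three positive cells, so each block is independent of $Y$ and $\pi=1/3$.

For $s=-e^{TU}-e^{TV}$, the centred rank tends to $1-(U^2+V^2+|U^2-V^2|)/81$ as $T\to\infty$. We have $\mathbb E|U^2-V^2|=27$, and the integral of $|u^2-v^2|$ over the positive cells is $243-42+36=237$. Equation (8) gives

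$$S(s)\to\frac12+\frac{9-237/81}{36}=\frac23+\frac1{486}.$$

**Dependent blocks.** For $n\ge2$, let $U$ be uniform on $\{0,\ldots,n-1\}$ and independent of $Y$, and set $V=(U+Y)\bmod n$. Each block is independent of $Y$. The additive score $V-U$ nevertheless has AUC $1-1/n$.
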